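# The cost of enlarged resolvents in the split common null point problem with many operators

Claude

*Autonomous unpublished manuscript*

**Abstract** Tuyen, Ha and Thuy solve the split common null point problem for $m$ maximal monotone operators by evaluating an $\varepsilon$-enlarged resolvent of every operator at every iteration. We determine how many such evaluations are needed, by any randomized method with any resolvent parameters, to make all residuals at most $\delta$. Suppose that a solution lies within distance $D$ of the starting point, that the linear map has norm at most one, that $20\sqrt\varepsilon\le\delta\le D/320$, and that $m\ge (D/\delta)^{3q}$. In $L^p[0,1]$, with $1<p<\infty$ and $q=\max\{p,2\}$, the worst-case number of evaluations is, up to constant factors,
$$m\Big[(D/\delta)^{q/(q+1)}+(D/\delta)^q(\varepsilon/\delta^2)^{q^2/(q+1)}\Big].$$
In this range their method, with one selection rule changed, is optimal when $\delta$ is comparable to $\sqrt\varepsilon$. The second term is absent for feasibility problems and, up to logarithms, for minimization problems.

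**Keywords** Split common null point problem · $\varepsilon$-enlargement · Metric resolvent · Oracle complexity

**Mathematics Subject Classification (2020)** 47H05 · 47J25 · 68Q17 · 90C25

## 1 Introduction

Let $E$ and $F$ be uniformly convex and smooth real Banach spaces, and let $T:E\to F$ be bounded and linear. Given maximal monotone operators $A_1,\dots,A_N$ on $E$ and $B_1,\dots,B_M$ on $F$, the split common null point problem [4] asks for a point of
$$S=\Big(\bigcap_{i=1}^N A_i^{-1}0\Big)\cap T^{-1}\Big(\bigcap_{j=1}^M B_j^{-1}0\Big).\tag{1}$$
It contains the split feasibility problem of Censor and Elfving [6]. We assume that $S\neq\emptyset$ and put $m=N+M$. The pairs $(A_i,I)$ and $(B_j,T)$ are listed together as $(G_j,T_j)$, $1\le j\le m$.

Write $J$ for the normalized duality mapping and $G^\varepsilon$ for the $\varepsilon$-enlargement of $G$. A *call* is a triple $(j,w,\lambda)$ with $\lambda>0$. An *answer* with tolerance $\varepsilon$ is any $y$ such that
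$$J(w-y)\in\lambda G_j^\varepsilon y.\tag{2}$$
To each answer we attach the half-space
$$H=\{z\in E:\langle T_jz-y,J(w-y)\rangle\le\lambda\varepsilon\}.\tag{3}$$

Tuyen, Ha and Thuy [14] combined such answers with the shrinking projection method of [13]. Their method can be described as follows.

**Algorithm 1** [14] Start from $x_0\in E$ and $C_0=E$. At iteration $n$, use the tolerance $\varepsilon_n$.

1. Call each $B_j$ at $Tx_n$ with parameter $\mu_n$. Select an answer $y_n$ that maximizes $\|T^*J(Tx_n-y)\|$, and put $z_n=x_n-r_nJ^{-1}T^*J(Tx_n-y_n)$.
2. Call each $A_i$ at $z_n$ with parameter $\lambda_n$. Select an answer farthest from $z_n$.
3. Intersect $C_n$ with the half-spaces of the two selected answers to get $C_{n+1}$, and put $x_{n+1}=P_{C_{n+1}}x_0$.

**Theorem 1.1** [14, Theorem 3.4] *If $\lambda_n,\mu_n,r_n$ are bounded away from zero, $r_n$ is bounded and $(\lambda_n+\mu_n)\varepsilon_n\to0$, then $x_n\to P_Sx_0$.*

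Each iteration is a *sweep*, that is, one call to each of the $m$ operators. No bound on the number of sweeps is given in [14]. The closest quantitative result that we know concerns convex functions.

**Theorem 1.2** (Carmon, Jambulapati, Jin and Sidford [5]) *Consider the maximum of $m$ convex $1$-Lipschitz functions on a Euclidean space, with a minimizer in the unit ball. Up to logarithmic factors, $m\delta^{-2/3}+\delta^{-8/3}$ exact first-order queries suffice to minimize it to accuracy $\delta$ with high constant probability. In high dimension, order $m\delta^{-2/3}$ queries are necessary.*

This suggests two questions.

**Question 1.** How many sweeps does problem (1) require, if the method and its resolvent parameters may be chosen freely?

**Question 2.** Does the tolerance $\varepsilon$ only limit the attainable accuracy, or does it also limit the speed?

We answer both for large families (Theorem 3.4). In an infinite-dimensional Hilbert space, under the size conditions in the abstract, the optimal number of calls is of order
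$$m\Big[(D/\delta)^{2/3}+D^2\varepsilon^{4/3}\delta^{-14/3}\Big].$$
The tolerance therefore begins to slow every method at $\varepsilon\approx\delta^3/D$. At $\varepsilon\approx\delta^2$, no method improves on the order $D^2/\delta^2$ of sweeps.

Several ingredients have precedents. Hiding the links of a chain among many constraints is an idea of [5]. Our algorithm uses Clarkson's random sampling with a working set [7]. The exponent $q/(q+1)$ is known for ball oracles in non-Euclidean norms [1, 8]. A conflict between acceleration and oracle errors in smooth convex minimization was shown in [9], in a different error model. Exact-oracle complexity bounds for one monotone operator and for a sum of operators can be found in [10, 16]. The main new ingredient here is a monotone link whose presence is concealed by the enlargements of the other operators. It yields the term containing $\varepsilon$.

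Section 2 fixes the model. Section 3 proves the matching bounds, and Section 4 treats minimization and feasibility problems. Section 5 gives two examples, one of which shows that the selection rule of Algorithm 1 can be costly.

## 2 Preliminaries

For a maximal monotone operator $G$ and $\varepsilon\ge0$, the enlargement [3] is defined by
$$v\in G^\varepsilon y\iff\langle y-y',v-v'\rangle\ge-\varepsilon\quad\text{whenever }v'\in Gy'.$$
For $\varepsilon=0$, inclusion (2) has exactly one solution [12]. It is the metric resolvent, denoted by $Q^j_\lambda w$. Subdifferentials of proper lower semicontinuous convex functions are maximal monotone [11]. We write $\iota_C$ for the indicator function of $C$ and $N_C=\partial\iota_C$.

From now on $\|T\|\le1$ and $\operatorname{dist}(x_0,S)\le D$. The *residual*
$$\operatorname{res}(x)=\max_{1\le j\le m}\|T_jx-Q^j_1T_jx\|$$
vanishes exactly on $S$.

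A *method* knows $E,F,T,N,M,x_0,D,\delta,\varepsilon$, and learns about the operators only through calls. It may use randomness and arbitrary computations, and it may choose $j$, $w$ and $\lambda$ adaptively. It *attains accuracy $\delta$ with $n$ calls* if it makes at most $n$ calls and returns $x$ with $\operatorname{res}(x)\le\delta$ with probability at least $2/3$. This must hold for every problem and every rule for answering (2). The rule may depend on earlier calls.

**Lemma 2.1** (see [15]) *Suppose that the modulus of convexity of $E$ has power type $q\ge2$. There is $\kappa\in(0,1]$ such that, for every closed convex set $C$, every $x\in E$ and every $z\in C$,*
$$\kappa^q\|z-P_Cx\|^q\le\|z-x\|^q-\|P_Cx-x\|^q.$$

This is Xu's inequality $\|a+b\|^q\ge\|a\|^q+q\|a\|^{q-2}\langle b,Ja\rangle+\kappa^q\|b\|^q$ with $a=P_Cx-x$ and $b=z-P_Cx$.

Put $R=D/\kappa$ and $\Phi(z)=\kappa^{-q}\|z-x_0\|^q$. If $z$ and $z'$ are the projections of $x_0$ onto closed convex sets $C\supset C'\supset S$, then
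$$\|z'-z\|^q\le\Phi(z')-\Phi(z),\qquad 0\le\Phi(z)\le\Phi(z')\le R^q.\tag{4}$$

**Lemma 2.2** *Let $y$ answer the call $(j,w,\lambda)$, let $d=\|w-y\|$, and let $H$ be given by (3). Then:*

(i) $\big|d-\|w-Q^j_\lambda w\|\big|\le\sqrt{\lambda\varepsilon}$;

(ii) *$S\subset H$, and if $w=T_jz$, then $\operatorname{dist}(z,H)\ge d-\sqrt{\lambda\varepsilon}$.*

*Proof* Put $a=w-y$ and $b=w-Q^j_\lambda w$. The definition of the enlargement gives $\langle a-b,Ja-Jb\rangle\le\lambda\varepsilon$. The left side is at least $(\|a\|-\|b\|)^2$, which proves (i).

Testing (2) against $0\in G_jT_jz'$ for $z'\in S$ gives $S\subset H$. For $z'\in H$ we have
$$d\|z-z'\|\ge\langle T_j(z-z'),Ja\rangle\ge d^2-\lambda\varepsilon.$$
This proves the distance bound when $d>\sqrt{\lambda\varepsilon}$, and otherwise the bound is trivial. □

The next lemma is a form of the transportation formula of [2].

**Lemma 2.3** *Let $v_t\in G_j^\varepsilon y_t$ for $1\le t\le n$, and let $\bar y,\bar v$ be the averages. For any $w$, the number $r=\|w-Q^j_1w\|$ satisfies*
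$$r^2\le\varepsilon+\frac1n\sum_{t=1}^n\langle y_t-w,v_t\rangle+r\big(\|\bar y-w\|+\|\bar v\|\big).$$

*Proof* Put $b=w-Q^j_1w$. Since $Jb\in G_j(w-b)$, we have $\langle y_t-w+b,v_t-Jb\rangle\ge-\varepsilon$. Average over $t$ and expand. □

## 3 Main results

We use the following conditions.

(H1) The modulus of convexity of $E$ has power type $q\ge2$.

(H2) $E$ contains an isometric copy of $\ell_q^m$.

(H3) $\delta>0$, $\;20\sqrt\varepsilon\le\delta\le D/320$, and $m\ge(D/\delta)^{3q}$.

Conditions (H1) and (H2) hold with $q=2$ in every Hilbert space of dimension at least $m$. They hold with $q=\max\{p,2\}$ in $L^p[0,1]$, $1<p<\infty$. There (H2) is witnessed by disjointly supported functions if $p\ge2$, and by independent Gaussian variables if $p\le2$. Put
$$K_*=(D/\delta)^{q/(q+1)}+(D/\delta)^q(\varepsilon/\delta^2)^{q^2/(q+1)}.$$
Below, $c$ and $c'$ are positive constants that depend only on $q$ and $\kappa$.

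We begin with the upper bound. Set
$$\sigma=\frac\delta{20},\qquad\bar\varepsilon=\max\Big\{\varepsilon,\frac{\sigma^3}R\Big\},\qquad\lambda=\frac{\sigma^2}{\bar\varepsilon},\qquad k=\big\lfloor\lambda^{q/(q+1)}\big\rfloor,$$
$$a=(R/\sigma)^q,\qquad P=\lceil a/k^{q+1}\rceil,\qquad K=kP+1,\qquad s=\lceil12a^2\rceil.$$
Answers with tolerance $\varepsilon$ also have tolerance $\bar\varepsilon$, and we form the half-spaces (3) with $\bar\varepsilon$.

**Algorithm 2** Start with $C=E$, $z=x_0$ and $W=\emptyset$. For $t=1,\dots,K$, do the following.

1. *Trial.* Draw $s$ indices independently and uniformly from $\{1,\dots,m\}$. Call $(j,T_jz,\lambda)$ for these indices and for all $j\in W$. If some answer has $\|T_jz-y\|>2\sigma$, intersect $C$ with its half-space, put $z=P_Cx_0$, and begin a new trial.
2. *Sweep.* Once a trial produces no such answer, put $z_t=z$ and call $(j,T_jz_t,\lambda)$ for every $j$. Let $y_{j,t}$ be the answers. Say that $j$ *fails at $t$* if $\|T_jz_t-y_{j,t}\|>4\sigma$. Add all failing indices to $W$.

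Choose $i\in\{0,\dots,P-1\}$ that minimizes $\Phi(z_{ik+k+1})-\Phi(z_{ik+1})$. Return the average $\bar x$ of the points $z_t$ over
$$I=\{t: ik<t\le ik+k,\ \|z_{t+1}-z_t\|\le2k\sigma\}.$$

**Proposition 3.1** *Assume (H1), $0<\delta\le D$ and $20\sqrt\varepsilon\le\delta$. Then $\operatorname{res}(\bar x)\le\delta$. With probability at least $2/3$, Algorithm 2 makes at most $c'\big(mK_*+(D/\delta)^{3q}\big)$ calls.*

*Proof* We have $\bar\varepsilon\le\sigma^2$ and $1\le\lambda\le R/\sigma$. Hence $k\ge1$ and $k^{q+1}\le a$, so that
$$K\le 3a/k^q\le3\cdot2^qa\lambda^{-q^2/(q+1)}\le c'K_*.$$

*Step 1. The number of calls.*

Since $\lambda\bar\varepsilon=\sigma^2$, Lemma 2.2(ii) shows that each new half-space moves $z$ by more than $\sigma$. By (4), this happens at most $a$ times. There are therefore at most $a+K\le4a$ trials.

At the start of a trial, let
$$V=\{j:\|T_jz-Q^j_\lambda T_jz\|>3\sigma\},\qquad \pi=|V|/m.$$
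By Lemma 2.2(i), a sweep can follow only if the sample misses $V$, and only members of $V$ can fail in that sweep. So the conditional expected growth of $W$ due to this trial is at most $m\pi(1-\pi)^s\le m/s$.

The final size of $W$ thus has expectation at most $4am/s\le m/(3a)$. With probability at least $2/3$ we have $|W|\le m/a$. The number of calls is then at most
$$mK+4a(s+m/a)\le m(K+4)+52a^3.$$

*Step 2. Removing the failures.*

If $j\in W$, its answer in the last trial before a sweep is within $2\sigma$ of $T_jz$. Two applications of Lemma 2.2(i) show that $j$ does not fail in that sweep. Hence each index fails at most once.

On the chosen block, $\Phi$ increases by at most $R^q/P\le k^{q+1}\sigma^q$. By (4), the points $z_{ik+1},\dots,z_{ik+k+1}$ have diameter at most $k^{1+1/q}\sigma$, and $|I|\ge k/2$.

Fix $j$. For $t\in I$, put $t'=t+1$ if $j$ fails at $t$, and $t'=t$ otherwise. Then $j$ fails at no $t'$, and
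$$\Big\|\frac1{|I|}\sum_{t\in I}z_{t'}-\bar x\Big\|\le\frac{2k\sigma}{|I|}\le4\sigma.\tag{5}$$

*Step 3. The residual.*

Apply Lemma 2.3 with $w=T_j\bar x$ to the points $y_{j,t'}$ and the vectors $v_t=\lambda^{-1}J(T_jz_{t'}-y_{j,t'})$, $t\in I$. Since $k^{1+1/q}\le\lambda$, Step 2 gives
$$\|v_t\|\le4\sigma/\lambda,\qquad\|y_{j,t'}-w\|\le(\lambda+4)\sigma,\qquad\|\bar y-w\|\le8\sigma.$$
Thus $r^2\le21\sigma^2+12\sigma r$, and so $r<17\sigma<\delta$. □

We now construct the hard problems. A hidden chain of operators forces every approximate solution to use the last coordinate of the chain. Along convex links, an approximate solution can let its coordinates decay slowly. Occasional monotone links reverse this decay. To be monotone, such a link must exert a small force even near the origin. The enlargement allows the operators outside the chain to imitate that force.

Assume (H2) and (H3). Take $F=E$, $T=I$, $x_0=0$ and $u=20\delta$. Let $e_1,\dots,e_m$ be the unit basis of a subspace $X$ isometric to $\ell_q^m$. Extend the coordinate functionals to norm-one functionals $e_j^*$ on $E$, and write $y_j=e_j^*(y)$. Put
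$$U=\{y\in X:\|y\|\le4D\},\qquad U_m=\{y\in X:\|y\|\le D\}.$$
For $j<m$, put
$$U_j=\{y\in U:y_j\ge0\},\qquad\varphi_j(y)=\iota_{U_j}(y)+\frac{\varepsilon}{3u}(3u-y_j)_+.$$

Choose new integers $k,P\ge1$ and a number $\rho\ge8ku$. Let $L=P(k+1)-1$. The *position* of $t\in\{1,\dots,L\}$ is its residue modulo $k+1$, taken in $\{1,\dots,k+1\}$. Put $\alpha_t=\rho$ at positions $k$ and $k+1$, and $\alpha_t=8ku$ elsewhere. We require
$$\sum_{t=1}^L(\alpha_t+u)^q\le D^q,\qquad\text{and, if }P>1,\qquad\varepsilon>0,\quad\rho=40u^3/\varepsilon.\tag{6}$$

A problem is specified by distinct indices $j_1,\dots,j_L<m$. Write
$$y[t]=y_{j_t},\qquad\ell_t(y)=\frac{y[t]-u}{\alpha_t},\qquad x^*=\sum_{t=1}^L(\alpha_t+u)e_{j_t}.$$
For every index $j$ outside the chain, including $j=m$, let $G_j=N_{U_j}$.

If $t$ has position at most $k$, let
$$G_{j_t}=\partial(\varphi_{j_t}+\iota_{\Lambda_t}),\qquad\Lambda_t=\{y:y[t]\ge\alpha_tg_t(y)\},$$
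where $g_t$ is the convex function
$$g_t(y)=\begin{cases}1,&t=1,\\ \ell_{t-1}(y),&t\text{ has position }2,\dots,k,\\ \max\big\{\ell_{t-2}(y),\ \tfrac4u(y[t-1]-y[t-2])-1\big\},&t>1\text{ has position }1.\end{cases}$$

Position $k+1$ occurs only if $P>1$. For such $t$, put $\theta=2u^2/\rho$ and
$$\omega_t=(u-\theta)e^*_{j_{t-1}}-ue^*_{j_t}.$$
Let $G_{j_t}$ be a maximal monotone extension of $\Gamma_1\cup\Gamma_2\cup\Gamma_3$, where
$$\begin{aligned}\Gamma_1&=\{(y,v):v\in\partial\varphi_{j_t}(y),\ y[t-1]\le u\},\\ \Gamma_2&=\{(y,0):y\in U,\ y[t-1]=y[t]=\rho+u\},\\ \Gamma_3&=\{(y,\omega_t):y\in U,\ \tfrac14\le\ell_{t-1}(y)\le\tfrac12,\ y[t]=y[t-1]+u\}.\end{aligned}$$
We fix one extension for each pair $(j_{t-1},j_t)$. In every case, $G_{j_t}$ depends only on $j_1,\dots,j_t$.

The *default answer* to a call $(j,w,\lambda)$ with $j<m$ is the exact resolvent of $\partial\varphi_j$ at $w$ with parameter $\lambda$. It does not depend on the chain. We answer calls to $m,j_1,\dots,j_L$ by exact resolvents, and all other calls by default answers.

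**Proposition 3.2** *Under (H2), (H3) and (6), the following hold.*

(i) *The operators are well defined, $x^*\in S$, $\|x^*\|\le D$, and all answers satisfy (2).*

(ii) *Let $t\ge2$, and let $y$ be the default answer to a call to $j_t$. If $|y[i]|\le u/8$ for each $i\in\{t-2,t-1\}$ with $i\geq1$, then $y$ is the actual answer.*

(iii) *If $\operatorname{res}(x)\le\delta$, then $x'=P_{U_m}x$ satisfies $x'[L]>u$.*

*Proof* *Step 1. The set $\Gamma_1\cup\Gamma_2\cup\Gamma_3$ is monotone.*

The set $\Gamma_1\cup\Gamma_2$ lies in the graph of $\partial\varphi_{j_t}$, and the second component is constant on $\Gamma_3$. It remains to compare $(y,\omega_t)\in\Gamma_3$ with the other two sets. Put $\gamma=y[t-1]-u$. Then $\rho/4\le\gamma\le\rho/2$ and $y[t]=\gamma+2u$.

For $(y',0)\in\Gamma_2$,
$$\langle y-y',\omega_t\rangle=(u-\theta)(\gamma-\rho)-u(\gamma+u-\rho)=\theta(\rho-\gamma)-u^2\ge0.$$

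Now let $(y',v)\in\Gamma_1$ and $\beta=y'[t]\ge0$. The function $\varphi_{j_t}$ is the sum of $\iota_U$ and a convex function of one coordinate that is continuous at $ue_{j_t}\in U$. The sum rule gives $v=\nu-\xi e^*_{j_t}$ with $\nu\in N_U(y')$ and $\xi\ge0$. Moreover, $\xi\ge\varepsilon/(3u)$ if $\beta<3u$, and $\xi=0$ if $\beta>3u$.

We have $\langle y'-y,\nu\rangle\ge0$, $\theta\le u$ and $\theta\gamma\le u^2$. Therefore
$$\begin{aligned}\langle y-y',\omega_t-v\rangle&\ge(u-\theta)\gamma+(\xi-u)(\gamma+2u-\beta)\\&\ge u(\beta-3u)+\xi(\gamma+2u-\beta).\end{aligned}$$
Since $\varepsilon\le u^2$, (6) gives $\gamma-u\ge9u^3/\varepsilon$. The last expression is thus nonnegative for $\beta\ge3u$. For $\beta<3u$ it is at least
$$-3u^2+\frac\varepsilon{3u}(\gamma-u)\ge0.$$

*Step 2. Statements (i) and (ii).*

By (6), $\|x^*\|\le D$, so $x^*$ belongs to every $U_j$. At positions up to $k$ we have $g_t(x^*)=1$ and $x^*[t]\ge3u$. Hence $x^*$ minimizes $\varphi_{j_t}+\iota_{\Lambda_t}$. At position $k+1$ we have $(x^*,0)\in\Gamma_2$. Thus $x^*\in S$.

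Let $v\in\partial\varphi_j(y)$ and $\nu\in N_{U_j}(y')$. Since $0\le\varphi_j\le\varepsilon$ on $U_j$, we have $\langle y'-y,v\rangle\le\varepsilon$. Also $\langle y'-y,\nu\rangle\ge0$. Hence $\partial\varphi_j\subset N_{U_j}^\varepsilon$, and the default answers for indices outside the chain satisfy (2).

In (ii), put $v=\lambda^{-1}J(w-y)\in\partial\varphi_{j_t}(y)$. At positions up to $k$ we have $g_t(y)\le0\le y[t]$, so $y\in\Lambda_t$. At position $k+1$ we have $(y,v)\in\Gamma_1$. In both cases $v\in G_{j_t}y$, and uniqueness of the resolvent gives (ii).

For the rest of the proof, let $\operatorname{res}(x)\le\delta$. Then $\|x-x'\|\le\delta$, because $x'=Q_1^mx$.

*Step 3. If $t$ has position $k+1$ and $\frac14\le\ell_{t-1}(x')\le\frac12$, then*
$$x'[t]-x'[t-1]\ge u-5\delta.\tag{7}$$

Put $h=x'[t-1]+u-x'[t]$. We may assume that $h>0$. Since $h\le3D$, the point $y=x'+he_{j_t}$ lies in $U$, and $(y,\omega_t)\in\Gamma_3$.

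Apply Lemma 2.3 to this single pair with tolerance zero. As $\|\omega_t\|\le2u$, we obtain
$$uh-2u\delta\le\langle x-y,\omega_t\rangle\le\delta(h+\delta+2u).$$
With $u=20\delta$, this gives $h\le81\delta/19<5\delta$.

*Step 4. If $t$ has position $p\le k$, then $\ell_t(x')\ge\frac12-\frac p{4k}$.*

We use induction on $t$. The point $y=Q_1^{j_t}x$ lies in $\Lambda_t$, and $\|y-x'\|\le2\delta$. Hence
$$\ell_t(x')\ge g_t(y)-\frac{u+2\delta}{8ku},\qquad|\ell_i(y)-\ell_i(x')|\le\frac{2\delta}{8ku}\quad\text{for all }i.$$
The two error terms have sum at most $1/(4k)$. This settles $t=1$ and the positions $2,\dots,k$.

Let $t>1$ have position $1$. By induction, $\ell_{t-2}(x')\ge1/4$. If $\ell_{t-2}(x')>1/2$, the claim follows from $g_t\ge\ell_{t-2}$. Otherwise (7) applies to $t-1$ and gives
$$y[t-1]-y[t-2]\ge u-9\delta\ge u/2.$$
Then $g_t(y)\ge1$, and the claim follows again.

Since $L$ has position $k$, we get $\ell_L(x')\ge1/4$. This proves (iii). □

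**Proposition 3.3** *Under (H2), (H3) and (6), no method attains accuracy $\delta$ on all these problems with $n\le mL/200$ calls.*

*Proof* Choose the chain uniformly at random. By conditioning on the method's randomness, it is enough to show that a deterministic method succeeds with probability at most $5/8$. Pad its run to exactly $n$ calls. After it returns its output, let it continue with irrelevant calls to the index $m$.

Call an index $i$ *large* for $y\in U$ if $|y_i|>u/8$. Each $y\in U$ has at most $s_0=(32D/u)^q$ large indices. By (6), $L\le(D/u)^q$, so (H3) gives
$$m\ge8L^2s_0.\tag{8}$$

*Step 1. A modified run.*

Put $b=\lfloor m/32\rfloor$, and divide the run into $\lceil L/2\rceil$ stages, labelled $f=0,2,4,\dots$ with $f<L$. The *targets* of stage $f$ are $j_{f+1}$ and, if it exists, $j_{f+2}$.

During this stage, calls to $m,j_1,\dots,j_f$ and to the targets receive their actual answers. All other calls receive default answers. The stage ends after the first call to a target, or after $b$ calls if that comes sooner.

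The history before stage $f$ depends only on $j_1,\dots,j_f$. Condition on these indices. The rest of the chain is then a uniform sequence of distinct elements from a set of at least $m/2+1$ indices.

List the next $b$ calls that the method would make if all indices other than $m,j_1,\dots,j_f$ gave default answers. This list is fixed by the conditioning, and the stage executes an initial part of it.

*Step 2. The stages last long enough.*

The list contains a call to a target with probability at most $4b/m\le1/8$. By Markov's inequality, with probability at least $3/4$ more than half of the stages have length $b$. In that event the stages contain more than $Lb/4\ge mL/200\ge n$ calls.

*Step 3. The modified and actual runs usually agree.*

By Proposition 3.2(ii), an answer in stage $f$ can be wrong only in the following situation. Some listed call is made to $j_t$ with $t\ge f+3$, and $j_{t-1}$ or $j_{t-2}$ is large for its default answer.

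None of these three indices has been conditioned on. The probability of this situation is therefore at most
$$b\cdot L\cdot2s_0\cdot(2/m)^2\le Ls_0/m.$$
Over all stages, the probability of a wrong answer is at most $L^2s_0/m$.

*Step 4. The output.*

If call $n+1$ belongs to stage $f$, the output $x$ is the one obtained along the list of Step 1. It is thus determined by $j_1,\dots,j_f$. For this fixed point, $j_L$ is large for $P_{U_m}x$ with probability at most $2s_0/m$. Summing over the stages gives at most $2Ls_0/m$.

By Proposition 3.2(iii) and (8), the success probability is at most
$$\frac14+\frac{L^2s_0}m+\frac{2Ls_0}m\le\frac58.\qquad\square$$

We can now prove the main theorem.

**Theorem 3.4** *Assume (H1)–(H3). For every $F$ and every $T$ with $\|T\|\le1$, some method attains accuracy $\delta$ with at most $c'mK_*$ calls. For $F=E$ and $T=I$, every method that attains accuracy $\delta$ needs at least $cmK_*$ calls.*

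*Proof* For the upper bound, stop Algorithm 2 when it reaches the budget of Proposition 3.1, and use $(D/\delta)^{3q}\le m$. For the lower bound, we apply Proposition 3.3 twice.

*Step 1. The first term of $K_*$.*

Take
$$P=1,\qquad k=\big\lfloor(D/(16u))^{q/(q+1)}\big\rfloor,\qquad\rho=8ku.$$
Here $k\ge1$ by (H3). The sum in (6) is at most $k(16ku)^q\le D^q$, and $L=k\ge c(D/\delta)^{q/(q+1)}$.

*Step 2. The second term of $K_*$.*

If $\varepsilon<160u^3/D$, the second term is at most a constant times the first. Otherwise take
$$\rho=40u^3/\varepsilon,\qquad k=\big\lfloor(u^2/\varepsilon)^{q/(q+1)}\big\rfloor,\qquad P=\big\lfloor(D/(4\rho))^q\big\rfloor.$$
Then $k,P\ge1$ and $8ku\le\rho$. The sum in (6) is at most
$$P\big[k(16ku)^q+2(2\rho)^q\big]\le3P(2\rho)^q\le D^q.$$
Finally,
$$L\ge Pk\ge\frac14\Big(\frac{D\varepsilon}{160u^3}\Big)^q\Big(\frac{u^2}\varepsilon\Big)^{q/(q+1)}\ge c\Big(\frac D\delta\Big)^q\Big(\frac\varepsilon{\delta^2}\Big)^{q^2/(q+1)}.\qquad\square$$

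*Remark 3.5* The two terms of $K_*$ are equal at $\varepsilon=\delta^3/D$, for every $q$. The lower bound also applies to varying tolerances, provided that those used are at least $\varepsilon$. The theorem counts calls only, and it concerns residuals rather than the distance to $S$. We do not determine the complexity for small $m$, or the deterministic complexity throughout the range (H3).

**Corollary 3.6** *Assume (H1). Run Algorithm 1 with $\lambda_n=\mu_n=r_n=1$ and $\varepsilon_n=\varepsilon$, but select $y_n$ to maximize $\|Tx_n-y\|$. (For $M=1$ this changes nothing.) If $n<K$ minimizes $\|x_{n+1}-x_n\|$, then*
$$\operatorname{res}(x_n)\le8\big(RK^{-1/q}+\sqrt\varepsilon\big).$$
*If (H2) and (H3) also hold and $\delta\le\tau\sqrt\varepsilon$, this deterministic method is worst-case optimal up to a factor depending only on $q$, $\kappa$ and $\tau$.*

*Proof* By (4), $\|x_{n+1}-x_n\|\le RK^{-1/q}$. Put $g=RK^{-1/q}+\sqrt\varepsilon$. The point $x_{n+1}$ lies in both selected half-spaces.

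By Lemma 2.2, every answer for a $B_j$ is within $g$ of $Tx_n$, and the corresponding residual is at most $2g$. It also follows that $\|z_n-x_n\|\le g$. By Lemma 2.2(ii), every answer for an $A_i$ is within $2g$ of $z_n$, hence within $3g$ of $x_n$. Lemma 2.3 gives $r^2\le7g^2+5gr$, so $r\le8g$.

Under (H3), $K=\lceil(14R/\delta)^q\rceil$ sweeps therefore suffice. If $\delta\le\tau\sqrt\varepsilon$, this matches the lower bound of Theorem 3.4. □

## 4 Applications

Steps 1 and 2 of Proposition 3.1 use only $\lambda\bar\varepsilon=\sigma^2$, $\bar\varepsilon\ge\varepsilon$ and $1\le k^{q+1}\le a$. In this section we run Algorithm 2 with
$$k=\big\lfloor(R/\sigma)^{q/(q+1)}\big\rfloor,$$
so that $K\le c'(D/\delta)^{q/(q+1)}$. Convexity will replace Step 3.

### 4.1 Split minimum point problem

**Theorem 4.1** *Assume (H1), and let $G_j=\partial f_j$ with each $f_j$ proper, convex and lower semicontinuous. Let $0<\delta\le D$, $h=1+\lceil\log_2(20D/\delta)\rceil$ and $\varepsilon\le\delta^2/(400h)$. Then accuracy $\delta$ is attained with at most*
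$$c'h\big[m(D/\delta)^{q/(q+1)}+(D/\delta)^{3q}\big]$$
*calls.*

*Proof* Put $\bar\varepsilon=\sigma^2/h$ and $\lambda_i=4^i\sigma^2/\bar\varepsilon$ for $0\le i<h$. Replace each call of Algorithm 2 by $h$ calls with these parameters, and multiply the thresholds for the $i$th call by $2^i$. An index causes a cut, fails, or belongs to $V$ if the corresponding threshold is exceeded for some $i$. Steps 1 and 2 of Proposition 3.1 remain valid, with $h$ times as many calls.

Fix $j$ and normalize $\min f_j=0$. Suppose that $j$ does not fail at $t$, and put $w=T_jz_t$. By Lemma 2.2(i),
$$d_i=\|w-Q^j_{\lambda_i}w\|\le5\cdot2^i\sigma.$$
Let $\psi_i=\min_y\{f_j(y)+\|w-y\|^2/(2\lambda_i)\}$. The minimum is attained at $Q^j_{\lambda_i}w$. Using this point as a competitor for $\psi_{i-1}$, and $T_jP_Sx_0$ as a competitor for $\psi_{h-1}$, we get
$$\psi_{i-1}\le\psi_i+\frac{3d_i^2}{2\lambda_i}\le\psi_i+38\bar\varepsilon,\qquad\psi_{h-1}\le\frac{(2D)^2}{2\lambda_{h-1}}\le2\bar\varepsilon.$$
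Hence $f_j(Q^j_{\lambda_0}w)\le\psi_0\le38\sigma^2$.

Let $\bar y$ be the average of $Q^j_{\lambda_0}T_jz_{t'}$ over $t\in I$. Convexity and (5) give $f_j(\bar y)\le38\sigma^2$ and $\|\bar y-T_j\bar x\|\le9\sigma$. Therefore
$$\|T_j\bar x-Q^j_1T_j\bar x\|^2\le2f_j(\bar y)+\|\bar y-T_j\bar x\|^2\le157\sigma^2<\delta^2.\qquad\square$$

### 4.2 Multiple-sets split feasibility problem

**Theorem 4.2** *Assume (H1), (H2), $0<\delta\le D/320$ and $m\ge(D/\delta)^{3q}$. Restrict the operators to normal cones of closed convex sets. For every $\varepsilon\ge0$, the optimal number of calls, in the worst case over $F$ and $T$, lies between $cm(D/\delta)^{q/(q+1)}$ and $c'm(D/\delta)^{q/(q+1)}$.*

*Proof* Take any positive $\bar\varepsilon\ge\varepsilon$ and $\lambda=\sigma^2/\bar\varepsilon$. Every resolvent is now a metric projection. If $j$ does not fail at $t$, then $T_jz_t$ is within $5\sigma$ of the $j$th set. Convexity of the distance and (5) give $\operatorname{res}(\bar x)\le9\sigma$.

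For the lower bound, use Step 1 of Theorem 3.4 with $\varepsilon=0$. All operators in that construction are normal cones, and all answers are exact. □

## 5 Examples

The first example shows why the selection rule was changed in Corollary 3.6.

*Example 5.1* Fix $K\ge1$, and put $\eta=K^{-1/2}$ and $\tau=\sqrt\eta/2$. Take the Euclidean spaces $E=\mathbb R^K\times\mathbb R$ and $F=\mathbb R^K\times\mathbb R\times\mathbb R$, with
$$T(x,s)=(x,0,\tau s).$$
Let $A_1=0$, and let $B_2$ be the normal cone of the half-space where the last coordinate is at least $\tau$. Put
$$p_n=\eta(e_1+\dots+e_n),\qquad w_n=-\tfrac\eta2(e_{n+1},1,0).$$

The pairs $(T(p_n,0)-w_n,w_n)$, $0\le n<K$, together with $(T(p_K,1),0)$, form a monotone set. Indeed, for $n<l<K$,
$$\langle T(p_n-p_l,0),w_n-w_l\rangle=\tfrac{\eta^2}2=\|w_n-w_l\|^2,$$
and for $n<K$,
$$\langle T(p_n-p_K,-1),w_n\rangle=\tfrac{\eta^2}2=\|w_n\|^2.$$
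Let $B_1$ be a maximal monotone extension of this set. Then $(p_K,1)\in S$, and this point has norm $\sqrt2$.

Run the unmodified Algorithm 1 from $0$ with exact answers, $\varepsilon_n=0$ and $\lambda_n=\mu_n=r_n=1$. At $x_n=(p_n,0)$ its selection rule compares $\eta/2$ for $B_1$ with $\tau^2=\eta/4$ for $B_2$. It selects $B_1$, whose half-space requires coordinate $n+1$ to be at least $\eta$. By induction, $x_n=(p_n,0)$ and
$$\operatorname{res}(x_n)\ge\tau=\tfrac12K^{-1/4}\qquad(0\le n\le K).$$
With the modified rule, Corollary 3.6 gives a residual of at most $8\sqrt2\,K^{-1/2}$.

The second example shows that a restriction of the form $\delta\ge c\sqrt\varepsilon$ is needed.

*Example 5.2* Let $E=\mathbb R$, $x_0=0$, $\varepsilon>0$ and $G_\pm y=y\mp2\sqrt\varepsilon$. The point $y=w/(1+\lambda)$ is a valid answer for both operators, because $d(d\pm2\sqrt\varepsilon)\ge-\varepsilon$ for all real $d$. With these answers the two problems cannot be distinguished. Their residuals $|x\mp2\sqrt\varepsilon|/2$ have sum at least $2\sqrt\varepsilon$. Hence no method attains an accuracy $\delta<\sqrt\varepsilon$ on both.
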